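\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cKS}{c_{\rm KS}}
\newcommand{\calg}{c_{\rm alg}}
\newcommand{\aBP}{a_{\rm BP}}
\newcommand{\asp}{a_{\rm sp}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sech}{sech}

\title{\bf The Hybrid-Hard Phase of Planted 2-in-4-SAT and Other\\
Symmetric Two-Community Hypergraph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse $k$-uniform hypergraphs with two equally likely hidden
communities. The kernel is invariant under exchanging the communities, has
pair correlation different from $0$ and $1$, and may contain hard
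constraints. Belief propagation is described by its density evolution from a
weak initial condition. We prove that its accuracy is attainable in polynomial
time and does not jump at the spectral threshold: it grows from zero with
exactly the slope of the non-backtracking spectral method. If detection is
possible at all strictly below the threshold, then belief propagation is
suboptimal on an interval above it and jumps at a strictly larger degree. This
establishes the hybrid-hard phase predicted by Ricci-Tersenghi, Semerjian and
Zdeborov\'a, in particular for planted $2$-in-$4$-sat, where the jump was
first reported at the threshold itself. For planted $k/2$-in-$k$-sat with
large even $k$ we locate the jump at average degree $k-1+(3/8+o(1))/k$. Above
it, polynomial time suffices to approach the optimal overlap and to find a
satisfying assignment.
\end{abstract}

\section{Introduction}

A sparse hypergraph whose hyperedges depend on hidden vertex labels is a
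common model for community detection, planted constraint satisfaction and
coding. The labels can be estimated by belief propagation (BP), which uses the
generative model \cite{DKMZ}, or by a spectral method, which does not.
Angelini, Caltagirone, Krzakala and Zdeborov\'a \cite{ACKZ} proposed a
spectral method based on the non-backtracking operator of a hypergraph. They
predicted that it starts to detect at the same average degree $\cKS$ as BP,
the Kesten--Stigum threshold. They also compared the two methods above $\cKS$.
For planted $2$-in-$4$-sat they reported, in line with \cite{ZK}, that the
overlap of BP jumps at $\cKS=3$ from zero to nearly one, while the spectral
overlap grows continuously.

The spectral half of this picture has been proved \cite{PZ,SZ}, and extended
to non-uniform hypergraphs \cite{FSZ}. Below $\cKS$, detection is impossible
for some kernels and possible in exponential time for others
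\cite{GP,GPa,Gu}. Less is known about BP above the threshold. On graphs with
two symmetric communities it has a unique informative fixed point and is
optimal \cite{MNS,YP}. On hypergraphs, optimality is known for a special
family of kernels at large signal-to-noise ratio \cite{GPa}. Using formal
expansions and numerics, Ricci-Tersenghi, Semerjian and Zdeborov\'a \cite{RSZ}
revised the earlier picture. They predicted that for symmetric kernels on two
labels the transition of BP at $\cKS$ is continuous, so that any jump comes
later. In between lies a \emph{hybrid-hard} phase, where BP detects the
communities but is not optimal. To our knowledge this scenario has not been
proved.

Here we prove it for all symmetric two-community kernels with pair correlation
different from $0$ and $1$, at bounded degree and with hard constraints
allowed. Under these assumptions the results are the following.
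\begin{itemize}
\item Above $\cKS$, density evolution has a least informative fixed point. Its
accuracy can be approached in polynomial time (Theorem \ref{thm:alg}).
\item Near $\cKS$ this accuracy equals that of the non-backtracking
eigenvector up to a second-order correction (Theorem \ref{thm:cont}). To first
order, BP gains nothing from knowing the kernel.
\item If detection is possible strictly below $\cKS$, there is a hybrid-hard
phase, and BP jumps at a degree strictly above $\cKS$ (Theorem
\ref{thm:jump}). This applies to planted $k/2$-in-$k$-sat for every even
$k\ge4$, and to planted bicoloring for every $k\ge5$.
\item For planted $k/2$-in-$k$-sat with large $k$ we find the boundaries of
all four phases asymptotically, and the shape of the BP curve (Theorem
\ref{thm:large}). The hybrid-hard phase has relative width $(3/8+o(1))/k^2$,
which suggests why it is easy to miss numerically.
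\end{itemize}
The word ``hard'' refers only to the failure of BP; we prove no lower bound
for general polynomial-time algorithms. Our statements concern density
evolution and an algorithm that realizes it, not loopy BP started from random
messages. For $k=4$ we prove that the jump exists but do not locate it.

Sec.~\ref{sec:model} defines the model, and Sec.~\ref{sec:de} constructs the
BP fixed point. Sec.~\ref{sec:algo} gives the algorithm. In Sec.~\ref{sec:bp}
we establish the two phase transitions. Sec.~\ref{sec:ex} treats planted
constraint satisfaction problems, and Sec.~\ref{sec:conc} concludes.

\section{The Model}
\label{sec:model}

Fix $k\ge3$ and put $r=k-1$. A \emph{kernel} is a function
$\psi:\{\pm1\}^k\to[0,\infty)$ that is invariant under permutations, satisfies
$\psi(-x)=\psi(x)$, and has mean $1$ under the uniform measure. We extend it to
$[-1,1]^k$ as a multi-affine polynomial. The labels $x_1,\dots,x_N$ are
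independent uniform signs. Given the labels, each $k$-set $e$ is a hyperedge
of $G$ independently with probability
\[
p_e=c\,\psi(x_e)\Big/\binom Nr .
\]
The average degree is $c$. Taking expectations over uniform signs, put
\[
\lambda=\E[\psi(x)x_1x_2],\qquad \rho=cr\lambda^2,\qquad
\cKS=\frac1{r\lambda^2},\qquad \kappa=1+(r-1)\lambda .
\]
Since $\E[\psi(x)(\sum_i x_i)^2]\ge0$, we have $\lambda\ge-1/r$ and hence
$\kappa\ge1/r>0$. \emph{We assume throughout that $\lambda\notin\{0,1\}$.}

The overlap of $y\in\{\pm1\}^N$ is $Q(y)=|\langle y,x\rangle|/N$. The squared
correlation of a real vector $y$ is $\langle y,x\rangle^2/(N\|y\|^2)$. We call
$y$ \emph{nearly balanced} if $|\sum_iy_i|\le N^{2/3}$. ``With high
probability'' (whp) refers to $N\to\infty$ with $c$ and $\psi$ fixed.

We use two results of Stephan and Zhu \cite[Theorems 2 and 3, Remark 1]{SZ},
valid for $c>\cKS$. First, a polynomial-time spectral algorithm has overlap
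bounded away from zero whp. Second, the vertex vector read off the informative
eigenvector of the reduced non-backtracking matrix has limiting squared
correlation
\begin{equation}
\asp(c)=\frac{\rho-1}{\rho-1+\kappa}. \label{eq:asp}
\end{equation}
The second result serves only to interpret (\ref{eq:asp}).

Locally $(G,x)$ looks like a broadcast hypertree. A vertex with label $x_0$
has ${\rm Poisson}(c)$ child hyperedges. The $r$ other labels of each have law
$2^{-r}\psi(x_0,\cdot)$.

A \emph{channel} is a symmetric probability measure $\mu$ on $[-1,1]$. It
describes an observation $m\sim\mu$ of a uniform sign $x$ with $\E[x|m]=m$. We
write
\[
a(\mu)=\E m^2,\qquad b(\mu)=\E m^4,\qquad Q(\mu)=\E|m|,\qquad
\beta(\mu)=\E\sqrt{1-m^2}.
\]
Then $a\le Q\le\sqrt a$ and $1-a\le\beta$. A channel is \emph{informative} if
$a>0$. Let $\pi_a$ be the uniform law on $\{\pm\sqrt a\}$, so that $\pi_0$
reveals nothing and $\pi_1$ reveals $x$. We write $\mu*\mu'$ for the channel
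formed by two conditionally independent observations of the same sign.

Let $m_1,\dots,m_r$ be independent with law $\mu$, and write
$\psi(\pm1,m_1,\dots,m_r)=D\pm F$. Observing the children of one hyperedge
through $\mu$ gives a channel $\hat\mu$ for the parent, with
\[
\int f\,d\hat\mu=\E[D\,f(F/D)].
\]
\emph{Density evolution} is the map $T_c\mu=\E_d\,\hat\mu^{*d}$ with
$d\sim{\rm Poisson}(c)$. Equivalently, with independent copies $(D_e,F_e)$,
\begin{equation}
\int f\,dT_c\mu=\E[Z\,f(Y/Z)],\qquad Z\pm Y=\prod_{e=1}^d(D_e\pm F_e).
\label{eq:de}
\end{equation}
Terms with $D=0$ or $Z=0$ count as zero. The map $T_c$ is weakly continuous.
The channel $T_c^t\mu$ is the law of the BP output at the root when the
vertices at depth $t$ are observed through $\mu$.

\section{Properties of Density Evolution}
\label{sec:de}

We use two standard orders. The \emph{degradation} order $\mu\preceq\mu'$ is
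the convex order; equivalently, the observation $\mu$ can be simulated from
$\mu'$. The weaker \emph{less-noisy} order $\mu\preceq_{\rm ln}\mu'$ holds if
and only if
\begin{equation}
\int\frac{m^2}{1-ym^2}\,d\mu\le\int\frac{m^2}{1-ym^2}\,d\mu'
\qquad\text{for all }y\in[0,1). \label{eq:ln}
\end{equation}
Both orders are preserved by mixtures, by $*$, and by $\mu\mapsto\hat\mu$; see
\cite{MP} and \cite[Sec.~2.2]{Gu}. Hence $T_c\mu$ is increasing in $c$ and in
$\mu$ for both orders. Both are closed under weak limits. The integrals in
(\ref{eq:ln}) determine a channel, so monotone sequences converge. Jensen's
inequality gives the comparison of Roozbehani and Polyanskiy \cite{RP}, which
was applied to trees in \cite{GRP}:
\begin{equation}
\pi_\varepsilon\preceq_{\rm ln}\mu\quad\text{whenever }\varepsilon\le a(\mu).
\label{eq:bsc}
\end{equation}

\begin{lemma}\label{lem:lin}
For every channel $\mu$, with $a=a(\mu)$,
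\[
a(\hat\mu)\ge\frac{r\lambda^2a}{1+(r-1)\lambda a},\qquad
a(T_c\mu)\ge\frac{\rho a}{1+(\rho-1+\kappa)a}.
\]
\end{lemma}

\begin{proof}
In the broadcast model $\E[m_j|x_j]=ax_j$ and $\E[m_j^2|x_j]=a$. The sum
$\omega=m_1+\dots+m_r$ over one hyperedge therefore has
$\E[x_0\omega]=r\lambda a$ and $\E\omega^2=ra+r(r-1)\lambda a^2$. The sum
$\Omega$ over all child hyperedges has $\E[x_0\Omega]=cr\lambda a$ and
$\E\Omega^2=(cr\lambda a)^2+c\,\E\omega^2$. By Cauchy--Schwarz, the second
moment of a posterior mean is at least $\E[x_0W]^2/\E W^2$ for any observed
$W$. Take $W=\omega$ and $W=\Omega$.
\end{proof}

The positive fixed point of the second bound is exactly $\asp(c)$.

\begin{lemma}\label{lem:least}
Let $c>\cKS$. For $0<\varepsilon\le\asp(c)$, the iterates
$T_c^t\pi_\varepsilon$ converge to a fixed point $\mu_c$ that does not depend
on $\varepsilon$, and $a(\mu_c)\ge\asp(c)$. Moreover $\mu_c\preceq\mu'$ for
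every informative fixed point $\mu'$ of $T_{c'}$ with $c'\ge c$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:lin} gives $a(T_c\pi_\varepsilon)\ge\varepsilon$, so
$\pi_\varepsilon\preceq_{\rm ln}T_c\pi_\varepsilon$ by (\ref{eq:bsc}). The
iterates thus increase to an informative fixed point $\mu^\varepsilon$. By
Lemma \ref{lem:lin}, any informative fixed point $\mu$ of $T_c$ has
$a(\mu)\ge\asp\ge\varepsilon$. Hence $\pi_\varepsilon\preceq_{\rm ln}\mu$, and
iterating gives $\mu^\varepsilon\preceq_{\rm ln}\mu$. In particular all the
$\mu^\varepsilon$ coincide. Finally, taking the sign of the observation and
adding noise shows that $\pi_\varepsilon\preceq\mu'$ for small $\varepsilon$.
So $T_c^t\pi_\varepsilon\preceq T_{c'}^t\mu'=\mu'$ for all $t$.
\end{proof}

We put $\mu_c=\pi_0$ for $c\le\cKS$, and call $\aBP(c)=a(\mu_c)$ the
\emph{BP curve}. The family $\mu_c$ is increasing in the degradation order.
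The iterates $T_c^t\pi_1$ decrease to the largest fixed point, which we denote
by $\bar\mu_c$.

The functional $\beta$ is multiplicative under $*$, so
\begin{equation}
\beta(T_c\mu)=e^{-c(1-\beta(\hat\mu))}\le e^{-c\,a(\hat\mu)/2}.
\label{eq:bhat}
\end{equation}
The next lemma uses $\beta$ as a potential, following \cite{ACGP,GPa}.

\begin{lemma}\label{lem:top}
A fixed point $\mu$ of $T_c$ with $cr\beta(\mu)<1$ equals $\bar\mu_c$.
\end{lemma}

\begin{proof}
We have $\beta(\hat\mu)=\E\sqrt{uv}$ with $u=D+F$ and $v=D-F$. As functions of
one input $m$, both $u$ and $v$ are affine, with values $u_\pm,v_\pm\ge0$ at
$m=\pm1$. Put $\Delta=|u_+v_--u_-v_+|$. Then $uv\ge(1-m^2)\Delta/4$, and so
\[
-(\sqrt{uv})''=\frac{\Delta^2}{16(uv)^{3/2}}
\le\frac{\sqrt\Delta}{2(1-m^2)^{3/2}}
\le\frac{u_++u_-+v_++v_-}{4(1-m^2)^{3/2}} .
\]
The last numerator has mean $4$ over the other inputs, whatever their
channels. Hence $\sqrt{1-m^2}-\E[\sqrt{uv}\,|\,m]$ is concave in $m$. Put
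$\mu'=\bar\mu_c\succeq\mu$. Changing the inputs one at a time gives
$\beta(\hat\mu)-\beta(\hat\mu')\le r(\beta(\mu)-\beta(\mu'))$. By
(\ref{eq:bhat}),
\[
0\le\beta(\mu)-\beta(\mu')\le cr\beta(\mu)\,(\beta(\mu)-\beta(\mu')).
\]
So $\beta(\mu)=\beta(\mu')$, and strict concavity of $\sqrt{1-m^2}$ forces
$\mu=\mu'$.
\end{proof}

\section{Detection Algorithm}
\label{sec:algo}

\begin{theorem}\label{thm:alg}
Let $c>\cKS$ and $\eta>0$. There is a randomized polynomial-time algorithm,
depending on $c$, $\psi$ and $\eta$, whose output $m\in[-1,1]^N$ whp has
squared correlation at least $\aBP(c)-\eta$ and satisfies
$Q({\rm sign}\,m)\ge Q(\mu_c)-\eta$. Every estimator $y$, efficient or not,
has $\limsup_N\E Q(y)\le Q(\bar\mu_c)$.
\end{theorem}

The algorithm follows the scheme of Mossel, Neeman and Sly \cite{MNS}. Fix
$c_0\in(\cKS,c)$. Let $\mathcal A$ be the spectral algorithm at degree $c_0$,
followed by flipping random entries of the majority sign until
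$|\sum_iy_i|\le1$. The flips lose at most a factor $2+o(1)$ in overlap, so
$\mathcal A$ has overlap at least some $\theta_0>0$ whp. Fix
$0<\varepsilon\le\min(\asp(c),\theta_0^2/4)$ and a large integer $t$. Write
$\theta(y)=\langle y,x\rangle/N$.
\begin{itemize}
\item Put each hyperedge into $G_2$ with probability $(c-c_0)/(2c)$, and into
$G_1$ otherwise. For a small vertex set $I$, let $y^I$ be the output of
$\mathcal A$ on $G_1-I$, thinned to have parameter exactly $c_0$ on $N-|I|$
vertices. Extend $y^I$ by zero on $I$. Put $z=y^\emptyset$, and let $s$ be the
unknown sign of $\theta(z)$.
\item Split the vertices into blocks of size $\lceil\ln N\rceil$. For each
block let $I$ be the set of vertices at distance less than $t$ from it in $G$.
Compute $y=y^I$, and estimate $s\theta(y)$ from $G_2$ as explained below.
\item Multiply each $y_i$ by an independent sign whose mean is
$\sqrt\varepsilon$ divided by this estimate, clipped to $[-1,1]$. Call the
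result $\tilde y_i$. Give each vertex $i$ at distance $t$ the message
$\sqrt\varepsilon\,\tilde y_i$, and run BP inwards to obtain $m_v$ for each
$v$ in the block. If the explored hyperedges do not form one hypertree for
each vertex of the block, output $0$ on the block.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Condition on a nearly balanced $x$, on $G_1$, and on the coins used to compute
the $y^I$. The hyperedges of $G_2$ are then independent. The $O(N)$ sets
already used by $G_1$ have a negligible effect. Apart from them, a pair $i,j$
lies in $c_2r(1+\lambda x_ix_j+O(N^{-1/3}))/N$ hyperedges of $G_2$ on average,
where $c_2=(c-c_0)/2$. By Bernstein's inequality and a union bound, whp
\[
\frac1{c_2rN}\sum_{e\in G_2}\ \sum_{i\ne j\in e}y_iz_j
=\lambda\,\theta(y)\theta(z)+O(N^{-1/4})
\]
for all $y=y^I$ with $|I|\le\ln^2N$. The case $y=z$ gives $|\theta(z)|$. The
general case then gives $s\theta(y)$ up to $O(N^{-1/4})$.

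Fix a block and explore the hyperedges meeting $I$. By the usual branching
process coupling, the labelled result is within $o(1)$ in total variation of
independent broadcast hypertrees of depth $t$. Whp it has at most $\ln^2N$
vertices. Condition on $I$ and on the shape and labels of this forest, but not
on the positions of its depth-$t$ vertices. For every nearly balanced $x$, the
probability that no other hyperedge meets $I$ is $(1+o(1))e^{-c|I|}$. The
number of ways to place the depth-$t$ vertices is also independent of $x$ up
to a factor $1+o(1)$. So, up to $o(1)$ in total variation, the labels outside
$I$ are independent and uniform, $G-I$ follows the model, and the depth-$t$
vertices are uniformly chosen among those with the prescribed labels.

In particular $|\theta(y)|\ge\theta_0-o(1)$ whp. Both $x$ and $y$ are nearly
balanced, so the average of $y_i$ over the vertices with label $\pm1$ is
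$\pm\theta(y)+O(N^{-1/3})$. Hence the values $s\sqrt\varepsilon\,\tilde y_i$
at depth $t$ are, up to $o(1)$ in total variation, independent observations
through $\pi_\varepsilon$. BP is an odd function of its inputs. The pairs
$(x_v,sm_v)$ in the block are therefore within $o(1)$ of independent samples
from $T_c^t\pi_\varepsilon$.

The block average of any bounded function of these pairs thus converges in
$L^1$, and so does the average over all vertices. The squared correlation
tends to $a(T_c^t\pi_\varepsilon)$ and the overlap to
$Q(T_c^t\pi_\varepsilon)$. The first claim follows from Lemma \ref{lem:least}
by taking $t$ large.

For the second claim, let $f(\theta)$ be $\theta/\delta$ clipped to $[-1,1]$,
and let $v$ be a uniform vertex. Then
$\E Q(y)\le\delta+\E[x_vy_vf(\theta(y))]$. Dropping from $\theta(y)$ the
vertices at distance less than $t$ from $v$ changes this by $o(1)$. Now
condition on $G$ and on all the other labels. As above, absent hyperedges
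change the posterior only by a factor $1+o(1)$. So the conditional mean of
$x_v$ has limiting law $T_c^t\pi_1$, and
$\limsup\E Q(y)\le\delta+Q(T_c^t\pi_1)$. Let $t\to\infty$ and $\delta\to0$.
\end{proof}

\section{Belief Propagation and Phase Transitions}
\label{sec:bp}

\subsection{The transition at the spectral threshold}

\begin{theorem}\label{thm:cont}
There are $\delta,A>0$, depending on $\psi$, such that for
$\cKS<c<\cKS+\delta$,
\[
\asp(c)\le\aBP(c)\le\asp(c)+A\,\asp(c)^2 .
\]
In particular $\aBP$ is continuous at $\cKS$, with right derivative
$1/(\kappa\cKS)$. For each such $c$ there is $\varepsilon_0>0$ such that the
upper bound also holds for all iterates of
$\mu\mapsto(1-\varepsilon)T_c\mu+\varepsilon\pi_1$, for any
$0\le\varepsilon\le\varepsilon_0$ and any initial channel with
$a(\mu)\le\varepsilon_0$.
\end{theorem}

The last sentence says that the bound does not depend on the form of the weak
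initial condition, and survives revealing a small fraction of the labels. The
proof is a moment expansion of the kind used in \cite{Sly,GPa} and carried out
formally in \cite{RSZ}.

\begin{proof}
The lower bound is in Lemma \ref{lem:least}. Write $a,b$ for the moments of
$\mu$ and $a',b'$ for those of $T_c\mu$. We claim that for $c$ near $\cKS$,
\begin{equation}
a'\le\rho a-\rho(\rho-1+\kappa)a^2+Cab,\qquad b'\le\vartheta b+Ca^2,
\label{eq:exp}
\end{equation}
where $C>0$ and $\vartheta<1$ depend only on $\psi$.

Put $U=Z-1$ in (\ref{eq:de}). We use $|Y|\le Z$ and $1/Z=1-U+U^2/Z$.
Separating the cases $Z<1/2$ and $Z<1-\eta$ respectively, we get for
$0<\eta<1$
\[
\frac{Y^2}Z\le Y^2-Y^2U+2Y^2U^2+2U^4,\qquad
\frac{Y^4}{Z^3}\le\frac{Y^4}{(1-\eta)^3}+\frac{U^2}{\eta^2}.
\]
For fixed $d$, the polynomials $Y$ and $U$ are multi-affine in $dr$
independent symmetric variables. They are odd and even respectively, with no
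constant term. The absolute values of their coefficients sum to at most
$C^d$, which is harmless under the Poisson average. The linear part of $Y$ is
$\lambda\sum_jm_j$. The coefficient of $m_im_j$ in $U$ is $\lambda$ if $i,j$
lie in the same hyperedge, and $\lambda^2$ otherwise. Only monomials with all
exponents even have nonzero mean. Averaging over $d$ gives
\[
\E Y^2=\rho a+O(a^3),\qquad
\E Y^2U=\big[cr(r-1)\lambda^3+c^2r^2\lambda^4\big]a^2+O(a^3).
\]
The bracket equals $\rho(\rho-1+\kappa)$. A monomial of $Y^2U^2$ or $U^4$ has
degree at least $6$ and exponents at most $4$, so its mean is at most
$\max(a^3,ab)=ab$. Finally $\E U^2=O(a^2)$ and
$\E Y^4=\rho\lambda^2b+O(a^2)$. Since $\lambda^2<1$, choosing $\eta$ small
proves (\ref{eq:exp}).

Put $K=2C/(1-\vartheta)$, $A=5CK/\kappa$ and $\alpha=\asp+A\asp^2$. Take
$\delta$ small, so that $\alpha\le2\asp$. Suppose $a\le\alpha$ and
$b\le K\alpha^2$. Then $b'\le(K-C)\alpha^2$. For small $\delta$ the bound on
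$a'$ is increasing in $a\in[0,\alpha]$. Using $\rho-1\ge\kappa\asp$,
\[
\frac{a'}\alpha\le\rho-\rho(\rho-1)(1+A\asp)+CK\alpha^2
\le1-(A\kappa-4CK)\asp^2<1 .
\]
So $T_c$ maps the region $\{a\le\alpha,\ b\le K\alpha^2\}$ into itself with a
positive margin. The region contains every channel with small enough $a$,
because $b\le a$. Mixing with $\varepsilon\pi_1$ raises each moment by at most
$\varepsilon$. This proves all the claims.
\end{proof}

\subsection{The jump}

We say that $\psi$ \emph{has a hard phase} if, at some $c_0<\cKS$, an
estimator with unlimited running time achieves $\liminf_N\E Q\ge q_0$ for some
$q_0>0$. By thinning, the same overlap is then achievable at every $c\ge c_0$.

\begin{theorem}\label{thm:jump}
If $\psi$ has a hard phase, there is $\delta>0$ with the following properties.
\begin{itemize}
\item[(i)] For $\cKS<c<\cKS+\delta$ we have $0<Q(\mu_c)<q_0$. Thus BP detects
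the communities but is not optimal.
\item[(ii)] The curve $\aBP$ is discontinuous at some $c\ge\cKS+\delta$.
\end{itemize}
\end{theorem}

Part (i) follows from Theorem \ref{thm:cont} and $Q\le\sqrt a$. Part (ii) is
an area argument in the spirit of coding theory \cite{MMRU,KRU}. Put
$\Lambda(t)=t\ln t$ and
\[
\cG(\mu)=\E\Lambda(\psi(m_1,\dots,m_k)),\qquad
I_\psi=\cG(\pi_1),\qquad J(c)=I_\psi-\cG(\mu_c),
\]
where the $m_i$ are independent with law $\mu$. By convexity $\cG$ is
nonnegative and increasing in the degradation order. We bound the area under
$J$ in two ways.

\begin{lemma}\label{lem:area1}
If $\psi$ has a hard phase, then $\frac1k\int_0^\infty J(c)\,dc>\ln2$.
\end{lemma}

\begin{proof}
Let each $k$-set occur ${\rm Poisson}(p_e)$ times. Since $k\ge3$, this changes
the model by $o(1)$ in total variation. Let $I_N(c)$ be the mutual information
between $x$ and $G$. The derivative formula for Poisson channels \cite{GSV}
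reads
\[
I_N'(c)=\frac{N-r}k\big(I_\psi-\E\Lambda(\bar\psi_e)\big),\qquad
\bar\psi_e=\E[\psi(x_e)\,|\,G],
\]
where $e$ is a uniform $k$-set. For any $f_e>0$ computed from $G$, $e$ and
independent coins, the inequality $\Lambda(t)\ge t\ln f+t-f$ gives
\[
\E\Lambda(\bar\psi_e)\ge\E[\psi(x_e)\ln f_e+1-f_e].
\]

For $c>\cKS$ take $f_e=\psi(m_e)+\eta$, where $m$ is the output of the
algorithm of Sec.~\ref{sec:algo}. The global sign is irrelevant because $\psi$
is even. By the proof of Theorem \ref{thm:alg}, the limit of the right side is
at least $\cG(T_c^t\pi_\varepsilon)-\eta$. Hence
$\liminf\E\Lambda(\bar\psi_e)\ge\cG(\mu_c)$. For $c\le\cKS$ this holds by
Jensen's inequality.

For $c_0<c<\cKS$ we can do better. Let $y$ be the estimator with overlap
$q_0$. Take $f_e=1+\tau y_iy_j$, where $i,j$ is a random pair in $e$ and
$\tau=\lambda q_0^2/2$. Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we get
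$\liminf\E\Lambda(\bar\psi_e)\ge\tau\lambda q_0^2-\tau^2=\tau^2$. By Fatou's
lemma, for every $c>\cKS$,
\[
\limsup_N\frac{I_N(c)}N\le\frac1k\int_0^cJ-\frac{(\cKS-c_0)\tau^2}k .
\]
As $c\to\infty$, the overlap in Theorem \ref{thm:alg} tends to $1$, because
$\asp(c)\to1$. So the left side tends to $\ln2$.
\end{proof}

\begin{lemma}\label{lem:area2}
There is a function $\Phi$, with $\Phi(c)\to0$ as $c\downarrow\cKS$, such that
the following holds. If $c_*>\cKS$ and $\aBP$ is continuous on $[c_*,\infty)$,
then $\frac1k\int_0^\infty J(c)\,dc\le\ln2+\Phi(c_*)$.
\end{lemma}

\begin{proof}
For finite symmetric signed measures put $M_j(\mu)=\int m^{2j}d\mu$ and
\[
\Gamma(\mu,\nu)=\iint\Lambda(1+mm')\,d\mu(m)\,d\nu(m')
=\sum_{j\ge1}\frac{M_j(\mu)M_j(\nu)}{2j(2j-1)},\qquad
I(\mu)=\Gamma(\mu,\pi_1).
\]
Each $M_j$ is increasing in the degradation order. For channels, $I(\mu)$ is
the mutual information between sign and observation, and $\Gamma$ is the
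mutual information between two observations. Therefore
\begin{equation}
I(\mu*\mu')=I(\mu)+I(\mu')-\Gamma(\mu,\mu'). \label{eq:dual}
\end{equation}
Since $\psi(m_0,m_1,\dots,m_r)=D\,(1+m_0F/D)$, changing the $k$ inputs of
$\cG$ one at a time gives
\begin{equation}
\cG(\mu')-\cG(\mu)=\sum_{i=0}^r\Gamma(\mu'-\mu,\hat\mu_i)
\le k\,\Gamma(\mu'-\mu,\hat\mu')\qquad\text{if }\mu\preceq\mu'.
\label{eq:tel}
\end{equation}
Here $\hat\mu_i\preceq\hat\mu'$ is the channel of a hyperedge with $i$ inputs
from $\mu'$ and $r-i$ inputs from $\mu$.

With $\mu=\mu_c$ and $\nu=c\hat\mu$, define the Bethe functional
\[
\Phi(c)=I(\nu)-I(\mu)-\Gamma(\mu,\nu)+\frac ck\cG(\mu).
\]
By Theorem \ref{thm:cont}, every term tends to $0$ as $c\downarrow\cKS$.

Let $c<c'$, and let primes denote the objects at $c'$. Put
$\nu_t=(1-t)\nu+t\nu'$. Let $\mu^{(t)}$ be the channel formed by a Poisson
process of observations with intensity $\nu_t$. Then $\mu^{(0)}=\mu$,
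$\mu^{(1)}=\mu'$ and $\mu^{(t)}\preceq\mu'$. Differentiating the Poisson
average and using (\ref{eq:dual}),
\[
\frac d{dt}\big[I(\nu_t)-I(\mu^{(t)})\big]=\Gamma(\mu^{(t)},\nu'-\nu)
\le\Gamma(\mu',\nu'-\nu).
\]
Together with (\ref{eq:tel}) this yields
\begin{equation}
\Phi(c')-\Phi(c)\le\frac{c'-c}k\,\cG(\mu')
+c\,\Gamma(\mu'-\mu,\hat\mu'-\hat\mu). \label{eq:step}
\end{equation}

Sum (\ref{eq:step}) over a partition of an interval $[c_*,c]$ and let the mesh
tend to zero. Two channels $\mu\preceq\mu'$ have a martingale coupling with
$\E(m'-m)^2=a(\mu')-a(\mu)$. So continuity of $\aBP$ makes each $M_j(\mu_c)$
continuous. The increments of $M_j(\hat\mu_c)$ are nonnegative and sum to at
most $1$. For each $j$, the sum of the products of the two increments
therefore tends to $0$ and is at most $1$. By dominated convergence in $j$,
the last terms of (\ref{eq:step}) contribute nothing in the limit. Hence
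\[
\Phi(c)\le\Phi(c_*)+\frac1k\int_0^c(I_\psi-J).
\]
On the other hand $\Gamma(\mu,\nu)\le I(\nu)$ and $I(\mu)\le\ln2$, so
$\Phi(c)\ge\frac ck(I_\psi-J(c))-\ln2$. It follows that
\[
\frac1k\int_0^cJ\le\ln2+\Phi(c_*)+\frac{cJ(c)}k .
\]
Finally, (\ref{eq:tel}) with $\mu'=\pi_1$ gives $J(c)\le k(\ln2-I(\mu_c))$.
The entropy of a sign with mean $m$ is at most $\sqrt{1-m^2}$, so
$J(c)\le k\beta(\mu_c)$. This decays exponentially in $c$ by (\ref{eq:bhat}),
since $a(\hat\mu_c)$ is positive and increasing. Let $c\to\infty$.
\end{proof}

For small $\delta$ and $c_*=\cKS+\delta$, the conclusions of Lemmas
\ref{lem:area1} and \ref{lem:area2} are incompatible. This proves Theorem
\ref{thm:jump}(ii).

\section{Examples}
\label{sec:ex}

\subsection{Planted 2-in-4-sat and related problems}
\label{sec:first}

A standard first moment computation (compare \cite{BMNN,GPa}) gives a
criterion for a hard phase. Let $\Psi(z)=\E[\psi(x)\psi(y)]$, where the pairs
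$(x_i,y_i)$ are independent pairs of uniform signs with correlation $z$. This
is an even polynomial with nonnegative coefficients and $\Psi(0)=1$. Put
$\Pi(y)=\prod_{e\in G}\psi(y_e)$. Let $M$ be the number of hyperedges, and let
$\mathcal E$ be the event $M\le cN/k+N^{3/4}$, which holds whp.

Suppose that $x$ and $y$ are nearly balanced and $\langle x,y\rangle=zN$. Then
\[
\E[\Pi(y)\Psi(z)^{-M}\,|\,x]
\le\exp\sum_ep_e\Big(\frac{\psi(y_e)}{\Psi(z)}-1\Big)=e^{o(N)},
\]
and therefore
\begin{equation}
\E[\Pi(y)1_{\mathcal E}\,|\,x]\le\Psi(z)^{cN/k}e^{o(N)}. \label{eq:first}
\end{equation}
On the other hand $\ln\Pi(x)=cNI_\psi/k+o(N)$ whp. By Markov's inequality, a
nearly balanced maximizer of $\Pi$ has overlap at least $q_0$ whp, provided
that
\begin{equation}
\frac ck\big(I_\psi-\ln\Psi(q_0)\big)>\ln2. \label{eq:crit}
\end{equation}
So positive overlap is achievable for every $c>c_1$, where $c_1=k\ln2/I_\psi$.

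\emph{Planted $k/2$-in-$k$-sat}, for even $k\ge4$, has kernel
$\psi=1\{\sum_ix_i=0\}/P_k$, where $P_k=2^{-k}\binom k{k/2}\le3/8$. Here
$\lambda=-1/r$, $\kappa=1/r$, $\cKS=k-1$ and $I_\psi=\ln(1/P_k)$. Since
$\frac43\ln2<\ln\frac83$, we have $c_1<\cKS$.

\emph{Planted bicoloring} has $\psi$ proportional to the indicator that the
labels are not all equal. With $n=2^{k-1}-1$ we have $\lambda=-1/n$ and
$I_\psi=\ln(1+1/n)\ge1/(n+1)$. So $\cKS I_\psi/k\ge n^2/(kr(n+1))$, which
exceeds $\ln2$ for $k\ge5$.

\begin{corollary}
The conclusions of Theorem \ref{thm:jump} hold for planted $k/2$-in-$k$-sat
with even $k\ge4$ and for planted bicoloring with $k\ge5$. For planted
$2$-in-$4$-sat, positive overlap is achievable for $c>2.83$, we have
$\aBP(c)=(c-3)+O((c-3)^2)$ as $c\downarrow3$, and $\aBP$ jumps at some $c>3$.
\end{corollary}

\subsection{Planted $k/2$-in-$k$-sat for large $k$}

In this subsection, asymptotic notation involving $k$ refers to $k\to\infty$
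through even values, after $N\to\infty$. Note that $c_1\sim2k\ln2/\ln k$.

\begin{theorem}\label{thm:large}
For planted $k/2$-in-$k$-sat with $k$ large enough there is a threshold
\[
\calg=k-1+\frac{3/8+o(1)}k
\]
such that the following hold.
\begin{itemize}
\item[(i)] For $c<\calg$ we have $\aBP(c)\le(3/4+o(1))/k$. For fixed
$u\in[0,3/8)$ and $c=r+u/r$,
\[
k\,\aBP(c)\longrightarrow\xi(u):=\tfrac34\Big(1-\sqrt{1-8u/3}\Big).
\]
\item[(ii)] For $c>\calg$, the only informative fixed point is $\mu_c$, and
$\aBP(c)\ge1-e^{-c/4}$. The algorithm of Theorem \ref{thm:alg} comes within
$\eta$ of the optimal overlap. A polynomial-time algorithm finds an assignment
satisfying every constraint whp.
\item[(iii)] Positive overlap is achievable for $c>c_1$, and overlap $1/2$ is
achievable for $c\ge k-1$. For each $\eta>0$, if $k\ge k_0(\eta)$ and
$c\le(1-\eta)c_1$, every estimator has vanishing overlap.
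\end{itemize}
\end{theorem}

We compare density evolution with a scalar Gaussian recursion. Let
$g(s)=\E\tanh^2(s+\sqrt sW)$ with $W$ standard normal. It is standard that $g$
increases continuously and strictly from $0$ to $1$, that $g(s)\le s$ and
$1-g(s)\le e^{-s/2}$, and that $g(s)=s-s^2+\frac53s^3+O(s^4)$. Also
$1-g(s)<1/(1+s)$ for $s>0$, because the posterior mean is not linear. Hence
\begin{equation}
\varphi(s):=\frac{s(1-g(s))}{g(s)}=1-\tfrac23s^2+O(s^3),\qquad
\sup_{s\ge s_0}\varphi(s)<1\quad\text{for each }s_0>0. \label{eq:phi}
\end{equation}

\begin{lemma}\label{lem:var}
Put $s=c\,a(\hat\mu)$ and $t=c\,b(\hat\mu)$. There is an absolute constant
$C_0$ such that
\[
g(s)\le a(T_c\mu)\le g(s)+C_0st,\qquad b(T_c\mu)\le t+C_0s^2 .
\]
\end{lemma}

\begin{proof}
The channel $T_c\mu$ consists of ${\rm Poisson}(nc)$ observations through
$\frac1n\hat\mu+(1-\frac1n)\pi_0$. By (\ref{eq:bsc}), replacing each of them
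by $\pi_{a(\hat\mu)/n}$ can only decrease $a$. As $n\to\infty$, the central
limit theorem gives the lower bound.

For the upper bounds write $m=\tanh h$, and put
$\chi_\mu(\tau)=\E[\cos(\tau h)\sech h]$, where infinite $h$ contributes $0$.
This equals $\E[e^{(i\tau-1)h}\,|\,x=1]$, so it is multiplicative under $*$.
Let $w$ be the probability measure with density $\frac12\sech(\pi\tau/2)$.
Then $\sech h=\int\cos(\tau h)\,dw$. Differentiating twice gives
$\sech^3h=\int\frac{1+\tau^2}2\cos(\tau h)\,dw$. Therefore
\[
a(\mu)=\int(1-\chi_\mu)\,dw,\qquad
b(\mu)=\int(1-\chi_\mu)\,\frac{3-\tau^2}2\,dw .
\]
For $T_c\mu$ we have $\chi=e^{-X}$ with $X=c(1-\chi_{\hat\mu})\ge0$. For the
Gaussian channel we have $\chi=e^{-X_0}$ with $X_0=(1+\tau^2)s/2$. A Taylor
expansion in $m$, which is needed only for $|m|\le1/2$, gives
$|X-X_0|\le C(1+\tau^4)t$. Since $t\le s$, both $X$ and $X_0$ are at most
$C(1+\tau^4)s$. Put $\ell(X)=X-1+e^{-X}$, so that $0\le\ell'(X)\le X$. Then
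\[
a(T_c\mu)=s-\int\ell(X)\,dw,\qquad g(s)=s-\int\ell(X_0)\,dw,\qquad
b(T_c\mu)=t-\int\ell(X)\frac{3-\tau^2}2\,dw .
\]
Both upper bounds follow, since $w$ has finite moments of all orders.
\end{proof}

For the present kernel, Lemma \ref{lem:lin} gives $a(\hat\mu)\ge\zeta a$ with
$\zeta=1/(a+r(1-a))$. Because the constraint is linear, this bound is almost
exact for weak channels.

\begin{lemma}\label{lem:check}
Fix $K$. If $a=a(\mu)\le1/r$ and $b=b(\mu)\le K/r^2$, then
$a(\hat\mu)=\zeta a+O(k^{-5})$ and $b(\hat\mu)=O(k^{-4})$.
\end{lemma}

\begin{proof}
Let $\hat m=F/D$ and $\omega=m_1+\dots+m_r$. By the proof of Lemma
\ref{lem:lin}, in the broadcast model $-\zeta\omega$ is the orthogonal
projection of $\hat m$ on $\omega$. Its second moment is $\zeta a$. The
broadcast law of the inputs has density $D$ with respect to $\mu^{\otimes r}$.
So, with expectations under $\mu^{\otimes r}$,
\[
a(\hat\mu)=\zeta a+\E[R^2/D],\qquad R=F+\zeta\omega D .
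\]

The coefficient in $\psi$ of a monomial of degree $2i$ is
$\psi_{2i}=(-1)^i\binom{k/2}i/\binom k{2i}$. Hence
\begin{equation}
j\,\psi_{j-1}=-(k-j)\,\psi_{j+1}\quad(j\text{ odd}),\qquad
\psi_{2i}^2\binom k{2i}\le1, \label{eq:coef}
\end{equation}
where the inequality comes from Vandermonde's identity. Write
$m^S=\prod_{i\in S}m_i$. Expanding $\omega D$ and using the first relation, we
obtain the identity
\[
R=\zeta\sum_{|S|\ {\rm odd}}\psi_{|S|+1}\,m^S
\Big[(|S|-1)(1-a)+\sum_{i\notin S}(m_i^2-a)\Big].
\]
By symmetry of $\mu$ the terms are orthogonal. Also
$\psi_{j+1}^2\binom rj\le(j+1)/k$ by (\ref{eq:coef}). Therefore
\[
\E R^2\le\zeta^2\sum_{j\ {\rm odd}}\frac{j+1}k\,a^j\big[(j-1)^2+rb\big]
=O(k^{-5}).
\]

Next, $2P_kD$ is the probability that independent signs with means $m_j$ sum
to $\pm1$. By the local limit theorem for independent Bernoulli variables,
$D=1+o(1)$ whenever $|\omega|\le k^{1/4}$ and $\sum_jm_j^2\le k^{1/4}$. Since
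$ra\le1$, Bernstein's inequality shows that this event fails with probability
$e^{-\Omega(k^{1/4})}$. We always have $|\hat m+\zeta\omega|\le3$, so
$R^2/D\le9/2$ when $D<1/2$. Hence $\E[R^2/D]=O(k^{-5})$.

Finally $\hat m^4\le8\zeta^4\omega^4+72(\hat m+\zeta\omega)^2$. Given the
labels, $\omega$ is a sum of independent bounded variables, with mean $-ax_0$
and variance at most $1$. Its fourth moment in the broadcast model is thus
$O(1)$, which gives $b(\hat\mu)=O(k^{-4})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
\emph{The fixed points.} Let $c\ge r$, and let $\mu$ be an informative fixed
point. Isolated vertices force $a(\mu)<1$, so $a(\mu)=g(\sigma)$ for some
$\sigma>0$. Lemmas \ref{lem:lin} and \ref{lem:var} give $\sigma\ge c\zeta a$,
that is,
\begin{equation}
c\le\sigma+r\varphi(\sigma). \label{eq:key}
\end{equation}
Choose $s_0$ such that $\varphi(s)\le1-s^2/2$ on $(0,s_0]$. If
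$\sigma\le s_0$, then (\ref{eq:key}) forces $\sigma\le2/r$, and we call $\mu$
\emph{low}. Otherwise (\ref{eq:phi}) and (\ref{eq:key}) force
$\sigma\ge\gamma_0c$ for an absolute constant $\gamma_0>0$. Then
$1-a(\mu)\le e^{-\gamma_0c/2}$, so $a(\hat\mu)\ge1/2$ for large $k$. By
(\ref{eq:bhat}), $1-a(\mu)\le\beta(\mu)\le e^{-c/4}$. Lemma \ref{lem:top} now
gives $\mu=\bar\mu_c$.

Define $\calg=\sup\{c:\aBP(c)\le2/r\}$. For $c>\calg$ the least informative
fixed point equals the largest one. With Theorem \ref{thm:alg}, this proves
(ii) except for its last sentence.

\emph{Location of the jump.} For a low fixed point put $u=r(c-r)$ and
$\xi=r\sigma$. By (\ref{eq:phi}) and (\ref{eq:key}),
\begin{equation}
u\le\xi-\tfrac23\xi^2+O(1/k). \label{eq:par}
\end{equation}
The parabola has its maximum $3/8$ at $\xi=3/4$. So
$\calg\le r+(3/8+o(1))/r$. For fixed $u<3/8$ we also get
$\xi\ge\xi(u)-o(1)$.

Conversely, fix $u\in(0,3/8)$ and $\xi\in(\xi(u),3/4)$. Put $c=r+u/r$,
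$\sigma=\xi/r$ and $K=C_0+1$. Then $\sigma+r\varphi(\sigma)\ge c+\Omega(1/k)$.
Let $\mu$ be any channel with $a(\mu)\le g(\sigma)$ and $b(\mu)\le K/r^2$. In
the notation of Lemma \ref{lem:var}, Lemma \ref{lem:check} gives
\[
s\le\frac{c\,\sigma}{\sigma+r\varphi(\sigma)}+O(k^{-4})
\le\sigma-\Omega(k^{-3}),\qquad t=O(k^{-3}).
\]
By Lemma \ref{lem:var}, $a(T_c\mu)\le g(\sigma)$ and $b(T_c\mu)\le K/r^2$ for
large $k$. This invariant region contains $\pi_\varepsilon$ for small
$\varepsilon$, so $\aBP(c)\le\xi/r$. This proves the limit in (i) and the
formula for $\calg$. Letting $c\uparrow\calg$ in (\ref{eq:par}) forces
$\xi=3/4+o(1)$. Monotonicity of $\aBP$ gives the rest of (i).

\emph{A satisfying assignment.} We use a clean-up in the style of Alon and
Kahale \cite{AK}. Let $c>\calg$ and $\gamma=(ck)^{-5}$, and condition on a
nearly balanced $x$. For a set $W$ of $n\le\gamma N$ vertices put
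${\rm ex}(W)=\sum_{e\in G}(|e\cap W|-1)_+$. Since $\psi\le k$, any $j\ge2$
given vertices lie in at most $ck(k/N)^{j-1}$ hyperedges on average. With
$L=N/(ck^2n)\ge1$ this gives
\[
\E L^{{\rm ex}(W)}
\le\exp\sum_{j\ge2}\frac{n^j}{j!}\,ck\Big(\frac{kL}N\Big)^{j-1}\le e^n .
\]
Two properties follow whp.
\begin{itemize}
\item[(a)] Every $W$ with $|W|\le\gamma N$ has ${\rm ex}(W)\le2|W|$. Indeed,
the expected number of exceptions of size $n$ is at most $(e^2c^2k^4n/N)^n$.
\item[(b)] Call $W$ \emph{closed} if no hyperedge meets it in exactly one
vertex. No closed $W$ with $\ln N\le|W|\le\gamma N$ is connected by the sets
$e\cap W$. Indeed, $W$ is closed with probability at most $e^{-cn/2}$.
Connectedness depends on other hyperedges and implies ${\rm ex}(W)\ge n-1$. So
the expected number of exceptions of size $n$ is at most
$N(e^2ck^2e^{-c/2})^n$.
\end{itemize}

Theorem \ref{thm:alg} gives $y$ that, after a global flip of $x$ if necessary,
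differs from $x$ on a set $V$ of at most $e^{-c/4}N$ vertices. Let $S_0$
consist of the vertices that have degree at most $6$ or lie in a hyperedge
violated by $y$. Whp the squared degrees sum to at most $2c^2N$. By
Cauchy--Schwarz, $|S_0|\le(2kce^{-c/8}+e^{-c/2})N\le\gamma N/4$.

Starting from $S=S_0$, repeatedly add to $S$ any vertex that has three
hyperedges meeting $S$. Each step raises ${\rm ex}(S)$ by at least $3$. By
(a), the process stops with $|S|\le3|S_0|$. A vertex of $V\setminus S$ lies in
at least five hyperedges that avoid $S$. These are satisfied by $y$, so each
contains a second vertex of $V\setminus S$. Thus
${\rm ex}(V\setminus S)\ge\frac52|V\setminus S|$, and (a) gives
$V\subseteq S$.

So $y$ is correct outside $S$. Whenever a hyperedge meets $S$ in one vertex,
it determines the correct label of that vertex, which we then remove from $S$.
What remains is closed. By (b), its components have fewer than $\ln N$
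vertices. Each component admits a solution, namely $x$, and no hyperedge meets
two components. Exhaustive search in each component finishes the proof of
(ii).

\emph{Part (iii).} By (\ref{eq:coef}), $\Psi(z)\le1/(1-z^2)$. Since
$I_\psi\to\infty$, the achievability claims follow from (\ref{eq:crit}).

Now let $c\le(1-\eta)c_1$. Let $i(z)\ge z^2/2$ be $\ln2$ minus the entropy of
a sign with mean $z$. Choose $z_0<1$ with $i(z_0)>(1-\eta)\ln2$. We claim that
$\frac ck\ln\Psi(z)<i(z)$ for all $z\ne0$. For $|z|\ge z_0$ this follows from
$\Psi(z)\le\Psi(1)=e^{I_\psi}$. For $|z|\le z_0$ it follows for large $k$ from
$\ln\Psi(z)\le z^2/(1-z_0^2)$ and $c/k\to0$.

Let $\mathcal L_y$ be the likelihood ratio of $G$ given labels $y$, relative
to the model with $\psi\equiv1$. On $\mathcal E$ we have
$\mathcal L_y=\Pi(y)e^{o(N)}$ for all nearly balanced $y$. Also
$2^{-N}\sum_y\mathcal L_y\ge1/N$ with probability at least $1-1/N$. At most
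$2^Ne^{-Ni(z)}$ vectors have correlation $z$ with $x$. By (\ref{eq:first}) and
the claim, for each $\delta>0$ the posterior mass of the nearly balanced $y$
with $Q(y)\ge\delta$ vanishes whp. A posterior sample $y$ is marginally
uniform, hence nearly balanced whp. Therefore
\[
N^{-2}\sum_{i,j}\E\big[\E[x_ix_j|G]^2\big]=\E Q(y)^2\to0 .
\]
By Cauchy--Schwarz, the mean squared overlap of any estimator is at most the
square root of the left side.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For symmetric two-community kernels with pair correlation different from $0$
and $1$, the non-backtracking method and BP share their threshold and also
their accuracy to first order above it. The jump associated with a hard phase
is a separate transition at a larger degree. In particular, the BP curve of
planted $2$-in-$4$-sat is continuous at $c=3$, and BP is not optimal just
above that value. For planted $k/2$-in-$k$-sat with large $k$, the two
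transitions are a distance $(3/8+o(1))/k$ apart. At the second one the squared
correlation of BP goes from about $3/(4k)$ to nearly one.

Several questions remain open. For small $k$, including $k=4$, we have not
located the jump or shown that BP becomes optimal immediately after it. We
have not excluded additional small jumps. Whether every polynomial-time
algorithm fails in the hard and hybrid-hard phases is also open.

\end{document}
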